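\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\RD}{\mathsf{R}}
\newcommand{\op}{\mathrm{op}}
\renewcommand{\d}{\,\mathrm{d}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\En}{En}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Row-Dependent RIP Bounds for Gaussian Partial Circulant Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
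\maketitle

\begin{abstract}
We relate the restricted isometry property of a Gaussian partial circulant
matrix to the additive structure of its prescribed row set. Let
$\Omega\subset\Z_N$ be any fixed set of $m\geq K$ rows, and let
$\theta\in[m/N,1]$ measure how much of a convolution of two $K$-sparse vectors
can fall in $\Omega$. We prove that the RIP of order $K$ holds with constant
$\delta$ and failure probability at most $\eta$ as soon as
\[
 m\geq C\delta^{-2}K\max\Big\{\log\frac{eN}{K},\
 \sqrt\theta\,\log(em)\log\frac{em}{\theta K},\ \theta\log\frac2\eta\Big\}.
\]
As a consequence, every fixed $\Omega$ with additive energy at most
$\delta^6m^3/\log^{11}(em)$ achieves the row count $\delta^{-2}K\log(eN/K)$ of
a matrix with independent entries. Conversely, every $\Omega$ with energy
$\beta m^3$ and $m\geq2K$ requires $m\gtrsim\beta K\log m\log(m/K)$. The upper
bound comes from a chaos inequality in which the scales of the chaining add in
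square, together with a sampling estimate that detects additive structure.
\end{abstract}

\section{Introduction}

The restricted isometry property (RIP) of Cand\`es and Tao~\cite{ct05} asks
that a matrix change the squared length of each $K$-sparse vector by a factor
of at most $1\pm\delta$. An $m\times N$ matrix with independent Gaussian
entries has this property once $m\gtrsim\delta^{-2}K\log(eN/K)$. For small fixed
$\delta$ and $K\geq2$, no matrix improves on this
order~\cite[Chapters~9 and~10]{fr13}. It is natural to ask which structured
matrices match it.

We study convolution with one Gaussian vector, observed on a set
$\Omega\subset\Z_N$ of $m$ coordinates that is fixed in advance.
Rauhut--Romberg--Tropp~\cite{rrt12} proved the RIP for this model with
$K^{3/2}$ rows, up to logarithms. Krahmer--Mendelson--Rauhut
(KMR)~\cite[Theorem~4.1]{kmr14} lowered the count to
$\delta^{-2}K\log^2(eK)\log^2(2N)$. The closest work to ours is that of
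Song~\cite{song26}, who obtained $\delta^{-2}K\log^2(eK)\log(2N)\log(em)$.
These bounds treat all row sets alike, and they do not reach the
independent-entry count for any of them.

We prove a bound that adapts to $\Omega$. At fixed distortion it shows that
\[
 m\gtrsim K\log(eN/K)
\]
suffices for \emph{every} prescribed row set whose additive energy is a
polylogarithmic factor below the maximum. We also prove that, at polynomial
sparsity, this count is insufficient for \emph{every} row set whose energy is
within a constant factor of the maximum.

There are two main ingredients. The first is a chaos inequality for matrices
that are convex combinations of a fixed family. It replaces the squared
$\gamma_2$ functional of~\cite{kmr14} by a rate--distortion integral, so that
all scales can be charged to one entropy budget. The second is an estimate for
random sums of partial shifts. Song bounds such sums by the noncommutative
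Khintchine inequality, at the price of a factor $\log(em)$. Using the fact that
shifts commute, we reduce this factor to $1+\sqrt\theta\log(em)$.

\subsection{Our results}

\begin{definition}[Restricted isometry property]
Let $\mathcal D_{K,N}$ be the set of $x\in\R^N$ with $\|x\|_2\leq1$ and at most
$K$ nonzero entries. For $A\in\R^{m\times N}$, put
\[
 \delta_K(A):=\sup_{x\in\mathcal D_{K,N}}\big|\|Ax\|_2^2-\|x\|_2^2\big|.
\]
The RIP of order $K$ with constant $\delta$ is the inequality
$\delta_K(A)\leq\delta$.
\end{definition}

\begin{definition}[Partial random circulant matrix]
Index $\R^N$ by $\Z_N$, and write $C_gx:=g*x$, where
$(g*x)_r=\sum_jg_{r-j}x_j$. Let $R_\Omega$ be restriction to the coordinates in
$\Omega$. For $|\Omega|=m$ and $g\sim\mathcal N(0,I_N)$, put
$A_\Omega(g):=m^{-1/2}R_\Omega C_g$.
\end{definition}

\begin{definition}[Sumset density and additive energy]
For $\Omega\subset\Z_N$, put
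\[
 \theta_K(\Omega):=\frac1K\max_{u,v\in\mathcal D_{K,N}}\sum_{r\in\Omega}(u*v)_r,
 \qquad
 \En(\Omega):=|\{(a,b,c,d)\in\Omega^4:a+b=c+d\}|.
\]
\end{definition}

When $u$ and $v$ are normalized indicators of two $K$-element sets, the
quantity $K^{-1}\sum_{r\in\Omega}(u*v)_r$ is the fraction of pairs whose sum
lies in $\Omega$. Lemma~\ref{lem:basic} shows that, for $K\leq m$,
\begin{equation}\label{eq:theta}
 \max\Big\{\frac mN,\frac1K,\frac{\En(\Omega)}{m^3}\Big\}
 \leq\theta_K(\Omega)\leq
 \min\Big\{1,\Big(\frac{\En(\Omega)}{K^3}\Big)^{1/4}\Big\}.
\end{equation}
In the three statements below, $1\leq K\leq m\leq N$, the set
$\Omega\subset\Z_N$ is fixed and has $m$ elements, $\delta,\eta\in(0,1)$, and
$C,c>0$ are universal constants.

\begin{theorem}[Main result, row-dependent RIP]\label{thm:main}
Let $\theta=\theta_K(\Omega)$. If
\begin{equation}\label{eq:main}
 m\geq C\delta^{-2}K\max\Big\{\log\frac{eN}{K},\
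 \sqrt\theta\,\log(em)\log\frac{em}{\theta K},\ \theta\log\frac2\eta\Big\},
\end{equation}
then $\Pr_g[\delta_K(A_\Omega(g))\leq\delta]\geq1-\eta$.
\end{theorem}

\begin{corollary}[Optimal row count for prescribed rows]\label{cor:energy}
If $\En(\Omega)\leq\delta^6m^3/\log^{11}(em)$, then the same conclusion holds
whenever
\[
 m\geq C\delta^{-2}K\max\{\log(eN/K),\log(2/\eta)\}.
\]
\end{corollary}

\begin{theorem}[Lower bound for every row set]\label{thm:lower}
Suppose that $\Pr_g[\delta_K(A_\Omega(g))\leq1]\geq1/2$. Then every subset
$S\subset\Omega$ of size $s\geq2K$ satisfies
\[
 m\geq c\,\frac{\En(S)}{s^3}\,K\log s\,\log\frac sK.
\]
\end{theorem}

\paragraph{Improvement over KMR and Song.}
Since $\sqrt\theta\log(em/(\theta K))\leq2\log(em/K)$,
Theorem~\ref{thm:main} replaces Song's factor $\log^2(eK)\log(2N)\log(em)$ by
$\log(eN/K)+\log(em)\log(em/K)$ even when nothing is known about $\Omega$. It
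therefore contains the main theorem of~\cite{song26} and the Gaussian case
of~\cite[Theorem~4.1]{kmr14}. Table~\ref{tab:comparison} compares the proofs.

The main gain is the dependence on $\Omega$. By Eq.~\eqref{eq:theta}, the first
term in Eq.~\eqref{eq:main} dominates the second as soon as
$\theta\leq\log^{-2}(em)$. The exponent of the failure probability also
improves, from $\delta^2m/K$ to $\delta^2m/(\theta K)$. For $K=N^\alpha$, with
$\alpha\in(0,1)$ and small $\delta,\eta$ fixed, the upper and lower bounds
determine the number of rows needed in two regimes:
\[
 m\asymp
 \begin{cases}
 K\log N,&\text{if }\En(\Omega)\leq\delta^6m^3/\log^{11}(em),\\
 K\log N\log\log N,&\text{if }\En(\Omega)\gtrsim m^3.
 \end{cases}
\]
More precisely, a suitable $m\asymp K\log N$ suffices if
$\theta\leq(\log\log N)^{-2}$, and no $m\asymp K\log N$ suffices if
$\En(\Omega)m^{-3}\log\log N\to\infty$. We do not determine the exact order for
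all intermediate row sets.

\paragraph{Explicit row sets.}
For fixed $\delta$ and large $m$, Corollary~\ref{cor:energy} covers all Sidon
sets, since they have energy at most $2m^2$. It covers all subsets of
$\{0,\ldots,N-1\}$ with strictly increasing gaps, such as
$\{1,4,\ldots,m^2\}$ for $m^2<N$. These have energy $O(m^{5/2})$ in
$\Z$~\cite{gar00}, and reduction modulo $N$ at most doubles it. If the
nontrivial Fourier coefficients of $\mathbf 1_\Omega$ have modulus at most $b$,
then $\En(\Omega)\leq m^4/N+b^2m$ by Parseval's identity. For prime $N$, this
covers the multiplicative subgroups of order between $N^{0.6}$ and
$N/\log^{12}N$, where $b\leq\sqrt N$.

\paragraph{Random row sets.}
Huang--Pang--Xu~\cite{hpx19} proved the RIP with $O(K\log^2(eK)\log N)$ random
rows for bounded generators and $K\lesssim N/\log^4N$.
Mendelson--Rauhut--Ward~\cite{mrw18} reached $O(K\log(eN/K))$ random rows for
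$K\lesssim\sqrt{N/\log N}$, but for the robust null space property, which is
weaker than the RIP. Both results average over $\Omega$, so they do not certify
a given row set. The hypothesis of Corollary~\ref{cor:energy} is deterministic
and can be checked by computing one convolution.

\paragraph{Fourier ensembles.}
For randomly sampled Fourier matrices at fixed distortion, Haviv and
Regev~\cite{hr17} obtained $O(K\log^2K\log N)$ rows.
Burstein--Iosevich--Krause~\cite{bik26} recently improved this to
$O(K\log(2K)\log(2eN/K))$ by letting one relative-entropy potential pay for all
scales. Their theorem concerns a different ensemble, but we borrow this
principle in Lemma~\ref{lem:descent}. Related uses of convexity appear in
Talagrand's ellipsoid theorem~\cite{tal14} and in van Handel's interpolation
method~\cite{vh18}.

\section{A rate--distortion bound for chaos processes}

\paragraph{Notation.}
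We write $|\cdot|$ for the Euclidean or Frobenius norm,
$\langle\cdot,\cdot\rangle$ for the associated inner product, and
$\|\cdot\|_\op$ for the operator norm. For a random vector,
$\Var X:=\E|X-\E X|^2$. Shannon entropy and mutual information are $\mathsf H$
and $\MI$, and a finite $\sigma$-field is identified with its random atom.
Relative entropy is $\KL$. For nonnegative vectors it means
$\KL(q\|q'):=\sum_j(q_j\log(q_j/q_j')-q_j+q_j')$. The universal constants $C,c$
may differ from line to line.

\begin{table}[ht]
\centering
\caption{The steps of Song's proof and their counterparts here.}
\label{tab:comparison}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.17\textwidth}p{0.31\textwidth}p{0.42\textwidth}}
\hline
\textbf{Step}&\textbf{Song}&\textbf{This paper}\\
\hline
Chaos bound&$\gamma_2$ and Dudley's integral&
Rate--distortion integral (Theorem~\ref{thm:chaos})\\
Sampling cost&$\log(em)$&$1+\sqrt\theta\log(em)$ (Lemma~\ref{lem:sampling})\\
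Sum over scales&$\log^2(eK)$&$O(1)$ (Lemma~\ref{lem:descent})\\
Atom count&$\log(2N)$&$\log(em/(\theta K))$ on the structured part and
$\log(eN/K)$ on the rest (Lemma~\ref{lem:entropy})\\
\hline
\end{tabular}
\end{table}

We use three standard facts about relative entropy, together with their
conditional forms.
\begin{itemize}
\item[(F1)] $\MI(X;W)\leq\E\KL(P_{W|X}\|Q)$ for every fixed law $Q$.
\item[(F2)] (Donsker--Varadhan) If $f$ is an $\mathcal F$-measurable random
function and $g'$ is an independent copy of $g$, then
$\E f(g)\leq\MI(g;\mathcal F)+\E\log\E_{g'}e^{f(g')}$.
\item[(F3)] Let $\phi(q)=f(q)-\KL(q\|u)$, with $f$ smooth and concave and $u$
positive. If $q^*$ maximizes $\phi$ on a compact convex set of nonnegative
vectors, then $\phi(q^*)\geq\phi(q)+\KL(q\|q^*)$ on that set. This follows from
first-order optimality at $q^*$, as in~\cite{csi75}.
\end{itemize}

For a random matrix $V$ with finitely many values, let $\RD_V(r)$ be the
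minimum of $\MI(V;\widehat V)$ over finitely valued $\widehat V$ with
$\|V-\widehat V\|_\op\leq r$ almost surely. The minimum exists because one
center suffices for each set of values that fits in a ball of radius $r$. For a
set $\mathcal A$ of matrices, define
\[
 \mathcal E(\mathcal A):=\sup_V\int_0^\infty r\,\RD_V(r)\d r,
\]
where $V$ ranges over finitely valued random elements of $\mathcal A$. The use
of rate--distortion integrals in place of chaining functionals follows
Liu~\cite{liu25}.

Let $B_1,\ldots,B_n\in\R^{m\times d}$ satisfy $B_jB_j^\top=I_m$. For a
probability vector $q$, put $B(q):=\sum_jq_jB_j$ and
$\Ent(q):=\sum_jq_j\log(nq_j)$. For $D\geq1$, let
$\mathcal P_D:=\{q:\Ent(q)\leq D\}$.

\begin{theorem}[Chaos bound]\label{thm:chaos}
Let $\mathcal A\subset B(\mathcal P_D)$ be compact with $0\in\mathcal A$. Put
$d_F:=\max_{V\in\mathcal A}|V|$ and $\Gamma:=D+\mathcal E(\mathcal A)$. If
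$g\in\R^d$ is a standard Gaussian or Rademacher vector, then
\[
 \E\sup_{V\in\mathcal A}\big||Vg|^2-|V|^2\big|\leq C(d_F\sqrt\Gamma+\Gamma).
\]
\end{theorem}

We need two lemmas. The first is a variational form of the measure
decompositions known as pinning lemmas; see~\cite{eld20,em22}.

\begin{lemma}\label{lem:pin}
Let $g$ be finitely valued and let $\xi=\xi(g)$ be a vector. There is a
finitely valued $U$, jointly distributed with $g$, such that
$\MI(g;U)\leq\Var\E[\xi|U]$ and, under each conditional law given $U$,
\begin{equation}\label{eq:pin}
 \Var\E[\xi|W]\leq\MI(g;W)\quad\text{for every $W$ coupled with $g$},
 \qquad\Cov(\xi)\preceq I.
\end{equation}
\end{lemma}

\begin{proof}
For a law $\mu$ on the values of $g$, put
$f(\mu):=|\E_\mu\xi|^2+\mathsf H(\mu)$. If $g\sim\mu$ has conditional law
$\mu_W$ given $W$, then
\[
 \E f(\mu_W)-f(\mu)=\Var\E[\xi|W]-\MI(g;W).
\]
The graph of $f$ is compact, and so is its convex hull. Hence some finitely
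valued $W=U$ maximizes this difference. Comparison with a constant $W$ gives the
first claim. If the first part of Eq.~\eqref{eq:pin} failed for a component
$\mu_u$, splitting that component would increase the maximum.

For the covariance bound, fix a vector $w$ and a small $\epsilon>0$. Given $g$,
let $W=\pm1$ with probabilities
$(1\pm\epsilon\langle w,\xi-\E\xi\rangle)/2$. Then
$\Var\E[\xi|W]=\epsilon^2|\Cov(\xi)w|^2$, while
$\MI(g;W)\leq\epsilon^2w^\top\Cov(\xi)w$ because $\KL\leq\chi^2$. Now take $w$
to be a top eigenvector.
\end{proof}

\begin{lemma}\label{lem:corr}
Let $U$ be finitely valued and let $y=y(U)$ be a vector. Suppose that, given
each value of $U$, the random vector $a$ has a bounded density and relative
entropy at most $D$ with respect to standard Gaussian measure. Then
\[
 \E\langle y,a\rangle\leq\sqrt{2\,\MI(U;a)\,\E|y|^2}+\sqrt{2D\,\E|\E[y|a]|^2}.
\]
\end{lemma}

\begin{proof}
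Let $a_t:=e^{-t}a+\sqrt{1-e^{-2t}}\,G$, with $G$ an independent standard
Gaussian vector. Let $f_t^U$ and $f_t$ be the conditional and unconditional
densities of $a_t$ with respect to Gaussian measure. Put
$\sigma_t:=\nabla\log f_t^U(a_t)$ and
$\bar\sigma_t:=\E[\sigma_t|a_t]=\nabla\log f_t(a_t)$. By de Bruijn's
identity~\cite[Chapter~5]{bgl14}, relative entropy is the time integral of
Fisher information along this flow. Therefore
\[
 \int_0^\infty\E|\bar\sigma_t|^2\d t\leq D,\qquad
 \int_0^\infty\E|\sigma_t-\bar\sigma_t|^2\d t
 =\int_0^\infty(\E|\sigma_t|^2-\E|\bar\sigma_t|^2)\d t=\MI(U;a).
\]
Gaussian integration by parts gives $\E[a_t|U]=\E[\sigma_t|U]$, and so
\[
 e^{-t}\E\langle y,a\rangle
 =\E\langle y,\sigma_t-\bar\sigma_t\rangle+\E\langle\E[y|a],\bar\sigma_t\rangle.
\]
Multiply by $2e^{-t}$, integrate over $t>0$, and apply Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chaos}]
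It suffices to treat Rademacher $g$. Indeed, replacing each matrix $V$ by
$L^{-1/2}[V,\ldots,V]$, with $L$ blocks, preserves the hypotheses and does not
increase $d_F$ or $\Gamma$. The central limit theorem and Fatou's lemma then
give the Gaussian case. Since $0\in\mathcal A$, the supremum of the absolute
value is at most the sum of the two one-sided suprema. We may thus fix an
arbitrary function $V=V(g)\in\mathcal A$ and bound $|\E|Vg|^2-\E|V|^2|$.

\medskip\noindent\textbf{Step 1: a filtration.}
Fix $\alpha\in(0,1]$ and put $r_k:=8^{-k}$. We construct finite
$\sigma$-fields $\mathcal F_0\subset\mathcal F_1\subset\cdots$, with
$\mathcal F_0$ trivial. Writing $\E_k$ for conditional expectation given
$\mathcal F_k$, define
\begin{gather*}
 V_k:=\E_kV,\qquad g_k:=\E_kg,\qquad\Sigma_k:=\Cov(g|\mathcal F_k),\\
 M_k:=\sum_{l<k}V_l(g_{l+1}-g_l),\qquad
 y_k:=[\,\E_k(Vg)+M_k,\ V_k\,]\in\R^{m\times(d+1)}.
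\end{gather*}
Then $y_k$ is a martingale, with $y_k-y_{k-1}=(\E_k-\E_{k-1})\zeta_k$ for
$\zeta_k:=[(V+V_{k-1})g,\ V]$.

Suppose $\mathcal F_{k-1}$ has been built. Using fresh randomness, draw from $V$
an approximant $\widehat V_k$ that attains $\RD_V(r_k)$. On each atom of
$\mathcal F_{k-1}\vee\sigma(\widehat V_k)$, apply Lemma~\ref{lem:pin} to
\[
 \xi_k:=\big(g/2,\ \ \alpha r_k^{-1}\zeta_k,\ \ \alpha r_k^{-2}V^\top y_{k-1}\big),
\]
and let $\mathcal F_k$ be the resulting refinement. Then
$\|V-V_k\|_\op\leq2r_k$ for $k\geq0$. For $k\geq1$, Eq.~\eqref{eq:pin} holds for
$\xi_k$ on each atom of $\mathcal F_k$; in particular $\Sigma_k\preceq4I$.
Since $V$ has finitely many values, it is $\mathcal F_T$-measurable for some
$T\geq1$, and we stop there. Put
\begin{gather*}
 h_k:=\MI(g;\mathcal F_k),\qquad b_k:=\E|y_k-y_{k-1}|^2,\qquad
 v_k:=\E|(V-V_k)^\top y_k|^2,\\
 \mathcal I:=\sum_{k=1}^Tr_k^2h_k,\qquad
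 \mathcal Y:=\E|y_T|^2=|y_0|^2+\sum_{k=1}^Tb_k,\qquad
 \mathcal V:=\sum_{k=0}^Tr_k^{-2}v_k.
\end{gather*}

We claim that
\begin{equation}\label{eq:moments}
 \E|g_k|^2\leq2h_k,\qquad\E|\Sigma_k-I|^2\leq Ch_k.
\end{equation}
The first bound is (F2) with $f(x)=\langle g_k,x\rangle$. For the second, let
$Q:=\Sigma_k-I$, so that $-I\preceq Q\preceq3I$. The Hanson--Wright
estimate~\cite{rv13} states that
$\log\E_{g'}e^{\tau\langle Q,g'g'^\top-I\rangle}\leq C\tau^2|Q|^2$ for
$\tau\|Q\|_\op\leq c$. Together with (F2), it gives
\[
 \E|Q|^2=\E\langle Q,gg^\top-I\rangle-\E\langle Qg_k,g_k\rangle
 \leq h_k/\tau+C\tau\E|Q|^2+2h_k.
\]
A small constant $\tau>0$ proves the claim.

The chain rule and the first part of Lemma~\ref{lem:pin} give
\begin{align*}
 h_k&\leq h_{k-1}+\RD_V(r_k)+\E|\E_k\xi_k-\E_{k-1}\xi_k|^2\\
 &\leq h_{k-1}+\RD_V(r_k)+h_k/2+\alpha^2r_k^{-2}b_k+\alpha^2r_k^{-4}v_{k-1}.
\end{align*}
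Multiply by $r_k^2$ and sum. The terms $h_{k-1}$ and $h_k/2$ contribute at most
$(1/64+1/2)\mathcal I$. Also
$\sum_kr_k^2\RD_V(r_k)\leq C\mathcal E(\mathcal A)$, since $\RD_V$ is
nonincreasing. Hence
\begin{equation}\label{eq:info}
 \mathcal I\leq C\big(\mathcal E(\mathcal A)+\alpha^2(\mathcal Y+\mathcal V)\big).
\end{equation}

\medskip\noindent\textbf{Step 2: the conditional variances.}
We prove that
\begin{equation}\label{eq:var}
 \mathcal V\leq C(\mathcal Y+D/\alpha^2).
\end{equation}
We control estimation errors by the increments of a quadratically penalized
Gaussian supremum, as in Pathak--Zhivotovskiy~\cite{pz26} and
Zadik~\cite{zad26}. Here the direction $y_k$ changes with the scale, and an
additional entropy penalty pays for the change.

Let $G$ be a standard Gaussian $d\times(d+1)$ matrix, independent of everything
above. For $k\geq1$, let
\[
 \mathcal C_k:=\{q\in\mathcal P_D:\|B(q)-\widehat V_l\|_\op\leq r_l
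 \text{ for }1\leq l\leq k\}.
\]
These sets are compact, convex, decreasing, and $\mathcal F_k$-measurable. They
contain every $q\in\mathcal P_D$ with $B(q)=V$, and $\|B(q)-V\|_\op\leq2r_k$ on
$\mathcal C_k$. Put $t_k:=\alpha r_k^{-2}/4$ and $s_k:=3t_k/64$, so that
$s_{k+1}=3t_k$ and $t_k\geq18s_k$. Define
\begin{align*}
 \phi_k(q)&:=\langle B(q)^\top y_k,G\rangle-s_k|(B(q)-V_k)^\top y_k|^2-\Ent(q)/\alpha,\\
 \psi_k(q)&:=\langle B(q)^\top y_k,G\rangle-t_k|(B(q)-V)^\top y_k|^2-\Ent(q)/\alpha.
\end{align*}
Let $q_k$ and $\tilde q_k$ be their unique maximizers on $\mathcal C_k$. Note
that $q_k$ depends only on $(\mathcal F_k,G)$. Put $\Phi_k:=\E\phi_k(q_k)$ and
$\iota_k:=\E\KL(q_{k+1}\|q_k)$, and fix $1\leq k<T$. The inequality
$|x+x'|^2\leq2|x|^2+2|x'|^2$ gives
\begin{equation}\label{eq:phipsi}
 \phi_k(q)\geq\psi_k(q)+16s_k|(B(q)-V)^\top y_k|^2-2s_k|(V-V_k)^\top y_k|^2.
\end{equation}
Since $q_{k+1}\in\mathcal C_k$, (F3) and Eq.~\eqref{eq:phipsi} yield a first
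lower bound,
\begin{equation}\label{eq:A}
 \Phi_k\geq\E\psi_k(q_{k+1})-2s_kv_k+\iota_k/\alpha.
\end{equation}

For a second lower bound, expand the square in $\psi_k$. This shows that
$\tilde q_k$ depends only on $\mathcal F_k$ and $O:=G+2t_kV^\top y_k$. By (F1),
$\MI(g;O|\mathcal F_k)\leq2t_k^2v_k$. Therefore
\[
 \E\big|\E[V^\top y_k|\mathcal F_k,O]-V_k^\top y_k\big|^2
 \leq2\alpha^{-2}r_k^4\cdot2t_k^2v_k+8r_k^2b_k=v_k/4+8r_k^2b_k.
\]
For the inequality, we split $y_k=y_{k-1}+(y_k-y_{k-1})$, apply
Eq.~\eqref{eq:pin} to the first part, and use $\|V-V_k\|_\op\leq2r_k$ on the
second. Thus every estimator of $V^\top y_k$ based on $(\mathcal F_k,O)$ has
mean squared error at least $3v_k/4-8r_k^2b_k$. This applies to
$B(\tilde q_k)^\top y_k$. Using Eq.~\eqref{eq:phipsi} at $\tilde q_k$, and
$\psi_k(\tilde q_k)\geq\psi_k(q_{k+1})$, we get
\begin{equation}\label{eq:B}
 \Phi_k\geq\E\psi_k(q_{k+1})+10s_kv_k-C\alpha b_k.
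\end{equation}

Next put $y':=y_{k+1}-y_k$ and write
\[
 (B(q)-V)^\top y_k=(B(q)-V_{k+1})^\top y_{k+1}+(V_{k+1}-V)^\top y_{k+1}-(B(q)-V)^\top y'.
\]
Taking $q=q_{k+1}$, squaring, and using $3t_k=s_{k+1}$ gives
\begin{equation}\label{eq:C}
 \E\psi_k(q_{k+1})\geq\Phi_{k+1}-\E\langle y',B(q_{k+1})G\rangle
 -s_{k+1}v_{k+1}-C\alpha b_{k+1}.
\end{equation}

To bound the inner product, draw an index $J$ from $q_{k+1}$ and put $a:=B_JG$.
Each $B_jG$ is standard Gaussian. Hence, given $\mathcal F_{k+1}$, the law of
$a$ has density at most $n$ with respect to Gaussian measure. Its relative
entropy is at most $D$, by data processing applied to the pair $(G,J)$ and to
the pair with a uniform independent index. Comparing instead with an index
drawn from $q_k$, and using (F1), gives
\[
 \MI(g;a|\mathcal F_k)\leq\MI(\mathcal F_{k+1};a|\mathcal F_k)\leq\iota_k.
\]
The first inequality holds because $a$ and $g$ are independent given
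$\mathcal F_{k+1}$. For the same reason,
$\E[y'|\mathcal F_k,a]=\E[\zeta_{k+1}|\mathcal F_k,a]-\E_k\zeta_{k+1}$. Now
$\zeta_{k+1}=\zeta_k+[(V_k-V_{k-1})g,\ 0]$ is the image of $\xi_k$ under an
$\mathcal F_k$-measurable linear map of norm at most $33r_k/\alpha$. So
Eq.~\eqref{eq:pin} gives
$\E|\E[y'|\mathcal F_k,a]|^2\leq Cr_k^2\iota_k/\alpha^2$. Apply
Lemma~\ref{lem:corr} on each atom of $\mathcal F_k$, and then Cauchy--Schwarz
over the atoms:
\begin{equation}\label{eq:D}
 \E\langle y',B(q_{k+1})G\rangle
 \leq\sqrt{2\iota_kb_{k+1}}+\frac{Cr_k}{\alpha}\sqrt{D\iota_k}
 \leq\frac{\iota_k}{2\alpha}+2\alpha b_{k+1}+\frac{CDr_k^2}{\alpha}.
\end{equation}

Average Eqs.~\eqref{eq:A} and~\eqref{eq:B}, and insert Eqs.~\eqref{eq:C}
and~\eqref{eq:D}. The terms containing $\iota_k$ cancel, which leaves
\[
 4s_kv_k-s_{k+1}v_{k+1}\leq\Phi_k-\Phi_{k+1}+C\alpha(b_k+b_{k+1})+CDr_k^2/\alpha.
\]
At the two ends we have
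\[
 \Phi_1\leq\frac1\alpha\E\log\frac1n\sum_je^{\alpha\langle B_j^\top y_1,G\rangle}
 \leq\frac{\alpha\mathcal Y}2,\qquad\Phi_T\geq-\frac D\alpha.
\]
The first bound uses the Gibbs variational principle and Jensen's inequality.
The second evaluates $\phi_T$ at an $\mathcal F_T$-measurable $q$ with $B(q)=V$.
Since $v_T=0$ and $v_0\leq4\mathcal Y$, summing over $k$ proves
Eq.~\eqref{eq:var}.

\medskip\noindent\textbf{Step 3: conclusion.}
Put $\Delta_k:=V_{k+1}-V_k$ and $M:=M_T+V(g-g_T)$, so that $\E_kM=M_k$.
Summation by parts gives $Vg-M=\sum_{k<T}\Delta_kg_{k+1}$. Pairing with $Vg+M$,
we obtain
\[
 \E|Vg|^2-\E|M|^2=\sum_{k<T}\E\langle\Delta_k^\top\E_{k+1}(Vg+M),\ g_{k+1}\rangle.
\]
Orthogonality of martingale increments gives
$\E|M|^2=\sum_{k\leq T}\E\langle V_k^\top V_k,\Sigma_k-\Sigma_{k+1}\rangle$,
where $\Sigma_0=I$ and $\Sigma_{T+1}:=0$. A second summation by parts, with the
symmetry of $\Sigma_{k+1}$, gives
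\[
 \E|M|^2-\E|V|^2=\sum_{k<T}\E\langle\Delta_k^\top(V_k+V_{k+1}),\ \Sigma_{k+1}-I\rangle.
\]
Let $X$ be the sum of the absolute values of these two differences. In both
identities, $\Delta_k^\top$ acts on blocks of $y_k$ or $y_{k+1}$. Moreover
$\E|\Delta_k^\top y_k|^2\leq v_k$ and $\|\Delta_k\|_\op\leq2r_k$. Hence
\[
 X\leq C\sum_{k<T}\sqrt{h_{k+1}}\big(\sqrt{v_k}+r_k\sqrt{b_{k+1}}\big)
 \leq C\sqrt{\mathcal I(\mathcal V+\mathcal Y)}
 \leq C(\alpha\mathcal Y+\Gamma/\alpha).
\]
The first step uses Eq.~\eqref{eq:moments}, the second is Cauchy--Schwarz, and
the third uses Eqs.~\eqref{eq:info} and~\eqref{eq:var}. Finally,
$\mathcal Y\leq2\E|Vg|^2+2\E|M|^2+d_F^2\leq5d_F^2+4X$. For $\alpha$ at most a
small universal $\alpha_0$, it follows that
$X\leq C(\alpha d_F^2+\Gamma/\alpha)$. Take
$\alpha=\min\{\alpha_0,\sqrt\Gamma/d_F\}$.
\end{proof}

\section{A row-dependent entropy bound for partial circulant matrices}

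\paragraph{Notation.}
Put $\theta:=\theta_K(\Omega)$, $\lambda:=\log(em)$, $V_z:=R_\Omega C_z$, and
$\mathcal B:=K^{-1/2}\operatorname{conv}(\mathcal D_{K,N})$. The set
$\mathcal B$ is closed under permuting coordinates, changing their signs, and
decreasing their absolute values. Its elements satisfy $\|z\|_1\leq1$ and
$\|z\|_2^2\leq1/K$. For $S\subset\Z_N$, write $z[S]:=\sum_{j\in S}|z_j|$, and
define the norm
\[
 \|z\|_\Omega:=\max_{\pm}\max_{w\in\mathcal B}\sum_{i\in\Z_N}|w_i|\,z[\pm(\Omega-i)].
\]

\begin{lemma}\label{lem:basic}
Eq.~\eqref{eq:theta} holds, and $\|V_z\|_\op^2\leq\|z\|_\Omega\leq\theta$ for
every $z\in\mathcal B$.
\end{lemma}

\begin{proof}
Coordinate vectors give $\theta\geq1/K$. Averaging over translates of normalized
indicators of $K$-sets gives $\theta\geq m/N$. For some $c\in\Omega$, at least
$\En(\Omega)/m$ pairs in $\Omega\times(\Omega-c)$ have their sum in $\Omega$.
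Passing to random $K$-subsets of these two sets gives
$\theta\geq\En(\Omega)/m^3$. For $u,v\in\mathcal D_{K,N}$ we have
$\|u*v\|_1\leq K$, so $\theta\leq1$. With $\tilde v_j:=v_{-j}$, we also have
\[
 \langle u*v,\mathbf 1_\Omega\rangle^2\leq\|\tilde v*\mathbf 1_\Omega\|_2^2
 =\langle v*\tilde v,\mathbf 1_\Omega*\mathbf 1_{-\Omega}\rangle
 \leq\sqrt{K\En(\Omega)},
\]
which completes Eq.~\eqref{eq:theta}. The bound $\|z\|_\Omega\leq\theta$ follows
from bilinearity of convolution and the symmetries of $\mathcal B$. Lastly,
$(V_z)_{ri}=z_{r-i}$. So row $r$ of the symmetric matrix $V_zV_z^\top$ has
absolute sum at most $\sum_i|z_{r-i}|\,z[\Omega-i]\leq\|z\|_\Omega$.
\end{proof}

\begin{lemma}[Sampling partial shifts]\label{lem:sampling}
Let $\lambda^{-2}\leq\vartheta\leq1$ and $t>0$. Let $q^+,q^-$ be nonnegative
vectors such that $p:=q^++q^-$ lies in $\mathcal B$ and
$\|p\|_\Omega\leq\vartheta$. Let $n_j^\pm$ be independent Poisson variables with
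means $tq_j^\pm$, and put $\xi:=n^+-n^--t(q^+-q^-)$. Then
\[
 \E\|V_\xi\|_\op^2\leq C(t\sqrt\vartheta\,\lambda+\lambda^2).
\]
\end{lemma}

\begin{proof}
Write $\nu(S)^2:=\E\|R_SC_\xi\|_\op^2$, with $\nu(\emptyset)=0$. Suppose that
$S\neq\emptyset$, $P$, and $\epsilon$ satisfy, for both signs,
\begin{equation}\label{eq:SP}
 p[\pm(S-i)]\leq\epsilon\quad(i\notin P),\qquad
 p[\pm(P-r)]\leq\epsilon\quad(r\in\Z_N).
\end{equation}
We first prove that, with $\lambda_S:=\log(2|S|)$,
\begin{equation}\label{eq:nu}
 \nu(S)^2\leq C\big(t+\nu(P)^2+t\epsilon\lambda_S+\lambda_S^2\big).
\end{equation}

Let $U_j:=C_{e_j}$ be the shift by $j$, let $\xi'$ be an independent copy of
$\xi$, and put $b:=\|R_SC_{\xi'}\|_\op$. Since circulant matrices commute, we
have two factorizations
\[
 T_j:=R_SU_jC_{\xi'}^\top R_S^\top=R_SC_{\xi'}^\top U_jR_S^\top,
\]
and also $\|R_SC_{\xi'}^\top\|_\op=b$ and $\|T_j\|_\op\leq b$. Expand
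$R_SC_\xi C_\xi^\top R_S^\top$ as a quadratic form in $\xi$. Its diagonal terms
sum to $\|\xi\|_2^2I$. The decoupling inequality~\cite[Theorem~8.11]{fr13}
bounds the expected norm of the other terms by four times that of the full
bilinear form in $(\xi,\xi')$. Thus
\[
 \nu(S)^2\leq t+4\E\Big\|\sum_j\xi_jT_j\Big\|_\op.
\]

Let $\Pi$ be the coordinate projection of $\R^N$ onto $P$. Let $\Pi_j$ and
$\Pi_j'$ be the coordinate projections of $\R^S$ onto $\{r:r-j\in P\}$ and
$\{r:r+j\in P\}$. Then $\Pi_jR_SU_j=R_SU_j\Pi$ and
$U_jR_S^\top\Pi_j'=\Pi U_jR_S^\top$, so
\[
 \sum_j\xi_j\Pi_jT_j=R_SC_\xi\Pi C_{\xi'}^\top R_S^\top,\qquad
 \sum_j\xi_jT_j\Pi_j'=R_SC_{\xi'}^\top\Pi C_\xi R_S^\top.
\]
Circulant matrices are normal, so each of these has norm at most
$\|R_PC_\xi\|_\op\|R_PC_{\xi'}\|_\op$, whose mean is at most $\nu(P)^2$.

It remains to treat $T_j^\circ:=T_j-\Pi_jT_j-T_j\Pi_j'$. Writing
$T_j^\circ=(I-\Pi_j)T_j-T_j\Pi_j'$, we get $\|T_j^\circ\|_\op\leq2b$ and
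\[
 \sum_jp_j(T_j^\circ)^\top T_j^\circ
 \preceq2R_SC_{\xi'}\operatorname{diag}\big(\mathbf 1_{i\notin P}\,p[S-i]\big)C_{\xi'}^\top R_S^\top
 +2b^2\operatorname{diag}\big(p[P-r]\big)\preceq4\epsilon b^2I.
\]
The first step uses the first factorization of $T_j$, and the second uses
Eq.~\eqref{eq:SP}. Writing $T_j^\circ=T_j(I-\Pi_j')-\Pi_jT_j$ and using the
second factorization gives the same bound for
$\sum_jp_jT_j^\circ(T_j^\circ)^\top$, with $p[i-S]$ and $p[r-P]$ on the
diagonals.

We now use the matrix Bernstein inequality~\cite[Theorem~6.1.1]{tro15}. It
states that a sum of independent centered $|S|\times|S|$ matrices, each of norm
at most $L$, with both matrix variances of the sum bounded by $vI$, has expected
norm at most $\sqrt{2v\lambda_S}+L\lambda_S/3$. It extends to Poisson
coefficients by binomial approximation and Fatou's lemma. Conditionally on
$\xi'$, it gives
$\E_\xi\|\sum_j\xi_jT_j^\circ\|_\op\leq Cb(\sqrt{t\epsilon\lambda_S}+\lambda_S)$.
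Altogether,
\[
 \nu(S)^2\leq t+8\nu(P)^2+C\big(\sqrt{t\epsilon\lambda_S}+\lambda_S\big)\nu(S),
\]
and Eq.~\eqref{eq:nu} follows.

Now choose $P:=\{i:\max_\pm p[\pm(\Omega-i)]>\sqrt\vartheta\}$. Since
$\sum_ip[\pm(\Omega-i)]\leq m$, we have $|P|\leq2m\lambda$. Every
$w\in\mathcal B$ satisfies
\[
 w[P]\leq\vartheta^{-1/2}\sum_\pm\sum_i|w_i|\,p[\pm(\Omega-i)]\leq2\sqrt\vartheta.
\]
This applies to all translates and reflections of $p$. Hence Eq.~\eqref{eq:SP}
holds with $\epsilon=2\sqrt\vartheta$ for the pair $(\Omega,P)$, and also for
the pair $(P,\emptyset)$. Apply Eq.~\eqref{eq:nu} to both pairs, omitting the
second if $P$ is empty, and use $\sqrt\vartheta\,\lambda\geq1$.
\end{proof}

The next lemma combines the common entropy budget of~\cite{bik26} with the
change of measure from the Pajor--Talagrand proof of the dual Sudakov
inequality~\cite[Section~3.3]{lt91}. For $Z\subset\Z_N$, put
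\[
 \mathcal A(Z,\vartheta):=\{V_z:z\in\mathcal B,\ \operatorname{supp}z\subset Z,\ \|z\|_\Omega\leq\vartheta\}.
\]

\begin{lemma}[One budget for all scales]\label{lem:descent}
For $\lambda^{-2}\leq\vartheta\leq1$,
\[
 \mathcal E(\mathcal A(Z,\vartheta))\leq C\sqrt\vartheta\,\lambda\log(e+|Z|/K).
\]
\end{lemma}

\begin{proof}
Assume $Z\neq\emptyset$, and put $\Lambda:=\sqrt\vartheta\,\lambda\geq1$. Let
$\mathcal Q$ be the compact convex set of pairs $q=(q^+,q^-)$ that are supported
in $Z$ and satisfy the hypotheses of Lemma~\ref{lem:sampling}. Write
$V(q):=V_{q^+-q^-}$. Let $u$ be uniform on the $2|Z|$ available coordinates, and
put $\Psi(q):=\KL(q\|u)$. On $\mathcal Q$,
\begin{equation}\label{eq:psi}
 0\leq\Psi(q)\leq1+\sum_iq_i\log(1+2|Z|q_i)\leq1+\log(1+2|Z|/K).
\end{equation}
The last step is Jensen's inequality, with $\|q\|_1\leq1$ and
$\|q\|_2^2\leq1/K$. For $A\in\mathcal A(Z,\vartheta)$, define
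\[
 F(A,r):=\min\{\Psi(q):q\in\mathcal Q,\ \|V(q)-A\|_\op\leq r\}.
\]

Let $V$ be a finitely valued random element of $\mathcal A(Z,\vartheta)$, and put
$\rho_k:=2^{-k}\sqrt\vartheta$ for $k\in\Z$. For $k\geq1$, scan the values of
$V$ in increasing order of $F(\cdot,\rho_{k+2})$. Declare a value to be a center
if its operator distance from all earlier centers exceeds $\rho_k$. Let $X_k$ be
the first center within $\rho_k$ of $V$. Then
$F(X_k,\rho_{k+2})\leq F(V,\rho_{k+2})$. Put $X_0:=0$, which is within $\rho_0$
of $V$ by Lemma~\ref{lem:basic}.

Fix $k\geq1$. Let $q$ attain $F(X_{k-1},\rho_{k-2})$, and let $q'$ attain
$F(X_k,\rho_{k+2})$. Since $\rho_{k+2}+\rho_k+\rho_{k-1}\leq\rho_{k-2}$, the
pair $q'$ is feasible in the problem defining $q$. By (F3),
\[
 \KL(q'\|q)\leq\Psi(q')-\Psi(q)\leq F(V,\rho_{k+2})-F(V,\rho_{k-3}).
\]
The second step uses the choice of $X_k$ and
$\|V(q)-V\|_\op\leq\rho_{k-2}+\rho_{k-1}\leq\rho_{k-3}$.

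Let $t:=C_1\Lambda/\rho_k^2$, and let $P_q$ be the law of independent Poisson
counts $n=(n^+,n^-)$ with mean $tq$. For each center $A$ at level $k$, consider
the event
\[
 \mathcal H_A:=\{n:\|V(n/t)-A\|_\op\leq\rho_{k+1}\}.
\]
These events are disjoint. Since $t\Lambda\geq\lambda^2$,
Lemma~\ref{lem:sampling} and Markov's inequality give
$P_{q'}(\mathcal H_{X_k})\geq1/2$ for a large universal $C_1$. Data processing
then yields
\[
 t\KL(q'\|q)=\KL(P_{q'}\|P_q)\geq\frac12\log\frac1{P_q(\mathcal H_{X_k})}-\log2.
\]
The weights $P_q(\mathcal H_A)$ are determined by $X_{k-1}$, and their sum over
$A$ is at most one. Therefore
\[
 \mathsf H(X_k|X_{k-1})\leq\E\log\frac1{P_q(\mathcal H_{X_k})}
 \leq\log4+\frac{2C_1\Lambda}{\rho_k^2}\,\E\big[F(V,\rho_{k+2})-F(V,\rho_{k-3})\big].
\]
Since $\RD_V(\rho_k)\leq\sum_{l=1}^k\mathsf H(X_l|X_{l-1})$ and
$\RD_V(\rho_0)=0$, we conclude that
\[
 \int_0^\infty r\,\RD_V(r)\d r\leq C\sum_{k\geq1}\rho_k^2\,\mathsf H(X_k|X_{k-1})
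 \leq C\vartheta+C\Lambda\max_{\mathcal Q}\Psi.
\]
In the last step, the differences of $F$ telescope to at most
$5\max_{\mathcal Q}\Psi$. Now apply Eq.~\eqref{eq:psi}.
\end{proof}

Taking $Z=\Z_N$ would multiply the sampling cost by $\log(eN/K)$. We avoid this
by locating the structured part of $z$ inside a few translates of $\pm\Omega$.

\begin{lemma}[Row-dependent entropy]\label{lem:entropy}
The set $\mathcal A:=\{V_z:z\in\mathcal B\}$ satisfies
$\mathcal E(\mathcal A)\leq C\Gamma_K$, where
\[
 \Gamma_K:=\log\frac{eN}K+\sqrt\theta\,\log(em)\log\frac{em}{\theta K}.
\]
\end{lemma}

\begin{proof}
Put $D:=\log(eN/K)$, $\theta_l:=4^{-l}\theta$, and
$\vartheta_*:=\max\{\lambda^{-2},\theta/D^2\}$. Let $L\geq0$ be the least
integer with $\theta_L\leq\vartheta_*$. Given a finitely valued random
$z\in\mathcal B$, we construct $z=z^0,z^1,\ldots,z^L$ with
$\|z^l\|_\Omega\leq\theta_l$ by setting coordinates to zero.

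At level $l<L$, start from $z'=z^l$. Call a label $(\pm,i)$ \emph{heavy} if
$z'[\pm(\Omega-i)]\geq\theta_{l+1}/2$. If $\|z'\|_\Omega>\theta_{l+1}$, there
are at least $K\theta_{l+1}^2/4$ heavy labels. Indeed, a maximizer $w$ in the
definition of the norm must put mass at least $\theta_{l+1}/2$ on the heavy
indices, while $w[S]\leq\sqrt{|S|/K}$ for all $S$. As long as
$\|z'\|_\Omega>\theta_{l+1}$, choose a uniformly random heavy label and set $z'$
to zero on $\pm(\Omega-i)$.

Let $z^{l+1}$ be the final vector. Let $\Xi_l$ be the list of chosen labels,
$n_l$ its length, and $Z_l$ the union of the corresponding sets. Each step
removes mass at least $\theta_l/8$, so
\[
 \sum_{l<L}\theta_ln_l\leq8,\qquad|Z_l|\leq8m/\theta_l.
\]
Apply (F1) with the reference law that gives each list of length $j$ probability
$2^{-j-1}(2N)^{-j}$. This gives
\begin{equation}\label{eq:labels}
 \MI(z;\Xi_l|\Xi_{<l})\leq\log2+\E[n_l]\log\frac{16N}{K\theta_{l+1}^2}
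 \leq\log2+CD\,\E[n_l].
\end{equation}
The last step uses $\theta_{l+1}>\theta/(4D^2)\geq K/(4ND^2)$.

Given $\Xi_{\leq l}$, the matrix $V_{z^l-z^{l+1}}$ lies in
$\mathcal A(Z_l,\theta_l)$. Let $\RD_l$ be the rate--distortion function of its
conditional law, averaged over $\Xi_{\leq l}$. Let $\RD_*$ be the
rate--distortion function of $V_{z^L}\in\mathcal A(\Z_N,\vartheta_*)$. Put
$a_l:=1/(2(l+1)(l+2))$, so that $\sum_la_l\leq1/2$.

Fix $r>0$, and let $k$ be the number of levels $l<L$ with $r<2\sqrt{\theta_l}$.
For each $l<k$, reveal $\Xi_l$ and approximate $V_{z^l-z^{l+1}}$ within $a_lr$,
optimally given $\Xi_{\leq l}$ and with fresh randomness. If $k<L$, the
remainder has $\|V_{z^k}\|_\op\leq\sqrt{\theta_k}\leq r/2$ and can be dropped. If
$k=L$, approximate it optimally within $r/2$. The total error is at most $r$, so
the chain rule gives
\[
 \RD_{V_z}(r)\leq\sum_{l<L}\mathbf 1_{r<2\sqrt{\theta_l}}\,\MI(z;\Xi_l|\Xi_{<l})
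 +\sum_{l<L}\RD_l(a_lr)+\RD_*(r/2).
\]
Multiply by $r$ and integrate. By Eq.~\eqref{eq:labels}, the first sum
contributes at most $CD$. By Lemma~\ref{lem:descent}, the second contributes at
most
\[
 C\sum_{l\geq0}(l+2)^4\,2^{-l}\sqrt\theta\,\lambda\log\Big(e+\frac{8\cdot4^lm}{\theta K}\Big)
 \leq C\sqrt\theta\,\lambda\log\frac{em}{\theta K}.
\]
By the same lemma, the last term contributes at most
$C\sqrt{\vartheta_*}\,\lambda D\leq C(D+\sqrt\theta\,\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We apply Theorem~\ref{thm:chaos} to the $2N$ matrices $\pm R_\Omega C_{e_j}$ and
the set $\mathcal A$ of Lemma~\ref{lem:entropy}. For $z\in\mathcal B$, use the
positive and negative parts of $z$ as weights, and spread the remaining mass
$1-\|z\|_1$ uniformly. The resulting probability vector $q$ has $B(q)=V_z$ and
$\|q\|_2\leq2/\sqrt K$. By Jensen's inequality,
$\Ent(q)\leq\log(2N\|q\|_2^2)\leq\log(8N/K)$. Also
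$|V_z|^2=m\|z\|_2^2\leq m/K$, and $A_\Omega(g)x=\sqrt{K/m}\,V_{x/\sqrt K}\,g$.
Hence
\begin{equation}\label{eq:mean}
 \E\,\delta_K(A_\Omega(g))\leq C\Big(\sqrt{\frac{K\Gamma_K}m}+\frac{K\Gamma_K}m\Big).
\end{equation}
The first two terms of Eq.~\eqref{eq:main} make this at most $\delta/6$.

Let $f(g)$ be the supremum of $|\|A_\Omega(g)x\|_2-1|$ over $K$-sparse unit
vectors. Then $f\leq\delta_K(A_\Omega(g))\leq2f+f^2$, and $f$ is
$\sqrt{\theta K/m}$-Lipschitz by Lemma~\ref{lem:basic}. Gaussian concentration
gives
\begin{equation}\label{eq:tail}
 \Pr_g[\delta_K(A_\Omega(g))>\delta]\leq\Pr_g[f>\E f+\delta/6]
 \leq\exp\Big(-\frac{\delta^2m}{72\,\theta K}\Big).
\end{equation}
By the third term of Eq.~\eqref{eq:main}, this is at most $\eta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:energy}]
Let $C_2>1$ be the constant in the corollary. Let $K'\in[K,m]$ be the largest
integer with $m\geq C_2\delta^{-2}K'\log(eN/K')$. Put $D':=\log(eN/K')$ and
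$\theta':=\theta_{K'}(\Omega)$. Maximality gives $m/K'\leq2C_2\delta^{-2}D'$. By
Eq.~\eqref{eq:theta} and the energy hypothesis,
\[
 \theta'\leq(2C_2D')^{3/4}\lambda^{-11/4},\qquad
 \log\frac{em}{\theta'K'}\leq\min\{D',\lambda\}\leq(D')^{5/8}\lambda^{3/8}.
\]
Thus $\Gamma_{K'}\leq(1+(2C_2)^{3/8})D'$ and
$K'\Gamma_{K'}/m\leq3C_2^{-5/8}\delta^2$. For large $C_2$, Eq.~\eqref{eq:mean}
gives $\E\,\delta_K\leq\E\,\delta_{K'}\leq\delta/6$. Now use
Eq.~\eqref{eq:tail} with $\theta\leq1$.
\end{proof}

\section{An additive-energy lower bound}

We select frequencies at which $g$ is unusually large and test the matrix on a
Riesz product built from them.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\beta:=\En(S)/s^3\leq1$. Since $m\geq K$, we may assume that $s$ exceeds a
large universal constant and that $\beta\geq s^{-1/2}$. Let
$W:=\sup_{x\in\mathcal D_{K,N}}\|R_\Omega C_gx\|_2$. By hypothesis, $W$ has a
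median at most $\sqrt{2m}$. It is $\sqrt K$-Lipschitz in $g$, so $\Var W\leq K$
and $\E W\leq3\sqrt m$. With $n:=\lfloor\log_2(s/K)\rfloor\geq1$, it is enough
to prove
\begin{equation}\label{eq:W}
 \E W\geq c\sqrt{\beta Kn\log s}.
\end{equation}

Put $\rho(t):=|S\cap(S+t)|/s$ and $\chi_a(t):=\cos(2\pi at/N)$. For an even
function $f$ on $\Z_N$, write $\widehat f(a):=\sum_tf(t)\chi_a(t)$. Both $\rho$
and $\rho^2$ are positive definite and equal $1$ at the origin. So
$\widehat\rho$ and $\widehat{\rho^2}$ are nonnegative and have average $1$. Also
$\widehat{\rho^2}(0)=\beta s$. Draw $\lfloor s^{1/4}/3\rfloor$ independent
uniform frequencies. By Markov's inequality and a union bound, some outcome
satisfies
\begin{equation}\label{eq:freq}
 \widehat\rho(a\pm a')+\widehat{\rho^2}(a\pm a')\leq\sqrt s/4
\end{equation}
for every two entries $a,a'$ of the list. Fix such a list.

The Gaussian variables $G_a:=\sum_t\rho(t)\chi_a(t)g_t$ have covariances
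$\frac12(\widehat{\rho^2}(a+a')+\widehat{\rho^2}(a-a'))$. Their variances are
therefore at least $\beta s/2$, and $\E(G_a-G_{a'})^2\geq\beta s/2$ for two
entries of the list. Split the list into $n$ groups of size at least $s^{1/5}$,
and let $a_i$ maximize $G_a$ in group $i$. Sudakov's
inequality~\cite[Section~3.3]{lt91} gives
\begin{equation}\label{eq:sud}
 \E G_{a_i}\geq c\sqrt{\beta s\log s}.
\end{equation}

Fix $g$, and let $\varphi_1,\ldots,\varphi_n$ be independent uniform phases. Put
\[
 f_i(t):=\cos(2\pi a_it/N+\varphi_i),\qquad
 y:=\mathbf 1_S\sum_{i=1}^nf_i,\qquad
 p:=\frac{\mathbf 1_S}s\prod_{i=1}^n(1+f_i).
\]
Since $\E_\varphi f_i(r)=0$ and $\E_\varphi f_i(r)f_i(j)=\chi_{a_i}(r-j)/2$,
expanding the products gives
\begin{gather*}
 \E_\varphi\langle y,C_gp\rangle=\frac12\sum_iG_{a_i},\qquad
 \E_\varphi\|p\|_1=1,\qquad\E_\varphi|y|^2=\frac{ns}2,\\
 \E_\varphi\big[\|p\|_1|y|^2\big]
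 =\frac{ns}2+\frac18\sum_{i\neq i'}\big(\widehat\rho(a_i+a_{i'})+\widehat\rho(a_i-a_{i'})\big)\leq ns.
\end{gather*}
The last inequality uses Eq.~\eqref{eq:freq} and $n\leq8\sqrt s$.

We have $0\leq p\leq2^n/s\leq1/K$. The polytope
$\{z:\|z\|_1\leq1,\ \|z\|_\infty\leq1/K\}$ has $K$-sparse vertices, so it lies in
$\mathcal B$. Hence $p/(1+\|p\|_1)\in\mathcal B$. Since $y$ is supported in
$\Omega$,
\[
 \frac12\sum_iG_{a_i}\leq\frac W{\sqrt K}\,\E_\varphi\big[(1+\|p\|_1)|y|\big]
 \leq2W\sqrt{\frac{ns}K},
\]
where the second step is Cauchy--Schwarz. Taking expectations over $g$ and using
Eq.~\eqref{eq:sud} proves Eq.~\eqref{eq:W}.
\end{proof}

\begin{thebibliography}{MRW18}
\small

\bibitem[BGL14]{bgl14} D.~Bakry, I.~Gentil, and M.~Ledoux.
\emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem[BIK26]{bik26} W.~Burstein, A.~Iosevich, and B.~Krause.
Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568, 2026.

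\bibitem[Csi75]{csi75} I.~Csisz\'ar.
$I$-divergence geometry of probability distributions and minimization problems.
\emph{Ann. Probab.}, 3, 1975.

\bibitem[CT05]{ct05} E.~Cand\`es and T.~Tao.
Decoding by linear programming. \emph{IEEE Trans. Inform. Theory}, 51, 2005.

\bibitem[Eld20]{eld20} R.~Eldan.
Taming correlations through entropy-efficient measure decompositions with
applications to mean-field approximation. \emph{Probab. Theory Related Fields}, 176, 2020.

\bibitem[EM22]{em22} A.~El~Alaoui and A.~Montanari.
An information-theoretic view of stochastic localization.
\emph{IEEE Trans. Inform. Theory}, 68, 2022.

\bibitem[FR13]{fr13} S.~Foucart and H.~Rauhut.
\emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem[Gar00]{gar00} M.~Z.~Garaev.
On lower bounds for the $L_1$-norm of exponential sums. \emph{Math. Notes}, 68, 2000.

\bibitem[HPX19]{hpx19} M.~Huang, Y.~Pang, and Z.~Xu.
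Improved bounds for the RIP of subsampled circulant matrices. arXiv:1808.07333.

\bibitem[HR17]{hr17} I.~Haviv and O.~Regev.
The restricted isometry property of subsampled Fourier matrices.
In \emph{Geometric Aspects of Functional Analysis}. Springer, 2017.

\bibitem[KMR14]{kmr14} F.~Krahmer, S.~Mendelson, and H.~Rauhut.
Suprema of chaos processes and the restricted isometry property.
\emph{Comm. Pure Appl. Math.}, 67, 2014.

\bibitem[Liu25]{liu25} J.~Liu.
Simple and sharp generalization bounds via lifting. arXiv preprint, 2025.

\bibitem[LT91]{lt91} M.~Ledoux and M.~Talagrand.
\emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[MRW18]{mrw18} S.~Mendelson, H.~Rauhut, and R.~Ward.
Improved bounds for sparse recovery from subsampled random convolutions.
\emph{Ann. Appl. Probab.}, 28, 2018.

\bibitem[PZ26]{pz26} R.~Pathak and N.~Zhivotovskiy.
Gaussian width of convex sets via integral decompositions, projections, and the
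distribution of intrinsic volumes. arXiv:2603.02714, 2026.

\bibitem[RRT12]{rrt12} H.~Rauhut, J.~Romberg, and J.~A.~Tropp.
Restricted isometries for partial random circulant matrices.
\emph{Appl. Comput. Harmon. Anal.}, 32, 2012.

\bibitem[RV13]{rv13} M.~Rudelson and R.~Vershynin.
Hanson--Wright inequality and sub-gaussian concentration.
\emph{Electron. Commun. Probab.}, 18, 2013.

\bibitem[Son26]{song26} Z.~Song.
Improved RIP bounds for Gaussian partial circulant matrices. arXiv preprint, July 2026.

\bibitem[Tal14]{tal14} M.~Talagrand.
\emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.

\bibitem[Tro15]{tro15} J.~A.~Tropp.
An introduction to matrix concentration inequalities.
\emph{Found. Trends Mach. Learn.}, 8, 2015.

\bibitem[vH18]{vh18} R.~van Handel.
Chaining, interpolation and convexity II: the contraction principle.
\emph{Ann. Probab.}, 46, 2018.

\bibitem[Zad26]{zad26} I.~Zadik.
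A Bayesian proof and interpretation of Talagrand's majorizing measure theorem.
arXiv:2605.30321, 2026.

\end{thebibliography}

\end{document}
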